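# Throughput of oscillatory occupancy models on every time window: a sharp quasi-static bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the ribosome flow model, periodic transition rates never give a larger average production than constant rates with the same means. Al-Radhawi, Margaliot and Sontag proved this for one site, and for two sites with controlled initiation. Massas and Margaliot proved it for every chain. We strengthen it from averages over a period to all time windows. Consider a chain of $n$ sites whose rates $u_0,\dots,u_n$ are periodic, measurable, bounded and bounded away from zero. Suppose that $u_i$ is constant for $i>m$, where $m=n$ imposes no restriction. We show that there is a single schedule of rates, majorized by the given rates, such that the production on every window is at most the integrated *steady-state* production of the schedule plus $m$. The constant $m$ is optimal. Long windows recover the known inequality, and for $m=0$ the bound holds at almost every instant. Next, let the output carry a nonnegative $T$-periodic weight $\beta$ of bounded variation, and fix the mean rates. The optimal weighted throughput then exceeds the value of a static concave program by at most $m\operatorname{Var}(\beta)/(2T)$, again with the optimal constant. A similar bound allows positive time-varying resource costs of bounded variation. The static program is exact in the limit of slowly varying weights.

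## 1. Introduction

Cells make many proteins on a schedule. Oscillating tRNA levels can impose the rhythm of the cell cycle on translation [4], and the enzymes of a pathway may be expressed just before they are needed [18]. A periodic input can therefore serve two purposes. It might raise the total output, or it might move output to the part of the cycle where it is worth most. For the standard deterministic model of translation, the first is now known to be impossible. This paper gives a sharp limit on the second.

### 1.1 Motivation: occupancy models

The ribosome flow model (RFM) [15] describes the occupancies $x_1,\dots,x_n\in[0,1]$ of consecutive sites on an mRNA molecule. Put $x_0\equiv1$ and $x_{n+1}\equiv0$. The flow along edge $i\in\{0,\dots,n\}$ is $f_i:=u_i\,g_i(x)$, where $g_i(x):=x_i(1-x_{i+1})$, and

$$\dot x_k=f_{k-1}-f_k,\qquad k=1,\dots,n. \tag{1}$$

The inputs are the initiation rate $u_0$, the elongation rates $u_1,\dots,u_{n-1}$ and the exit rate $u_n$. The production rate is $r:=f_n$.

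For a constant positive rate vector $v$, all solutions converge to one equilibrium [10]. We write $R(v)$ for its production rate. For positive periodic rates, all solutions converge to one periodic solution, that is, the model *entrains* [9].

### 1.2 Gain of entrainment

Let a bar denote the average over a period. The gain of entrainment [16] compares $\bar r$ with $R(\bar u)$. Al-Radhawi, Margaliot and Sontag [1] posed its computation as an optimal control problem. Their main result is that

$$\bar r\le R(\bar u) \tag{2}$$

for $n=1$ with both rates controlled, and for $n=2$ with controlled initiation. A related one-site result is due to Katriel [7]. Further cases were settled in [13], and the gain was shown to vanish to first order in [8].

Massas and Margaliot [11] proved (2) for all $n$ and all continuous positive rates. They also showed that equality requires a common modulation of all the rates. Zhou [19] extended their method to nonlinear steric hindrance.

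These results concern the unweighted average over a whole period. The problem posed in [1] is broader: the value of the product and the cost of the resources may depend on time. Constant controls then need not be optimal. The weighted problem was analyzed in [1] for one site and one input, and we know of no later general result on it.

Our main result, Theorem 3, strengthens (2) to all time windows. Suppose that the rates $u_i$ with $i>m$ are constant. Then there is a periodic schedule $v$, with the same means as $u$ and no more variability, such that

$$\int_s^t r\le\int_s^tR(v)+m\qquad\text{for all }s<t .$$

The right-hand side involves no dynamics. The excess $m$ is the capacity of the sites *upstream* of the last controlled edge, and it cannot be reduced. The downstream sites contribute nothing, however many there are. Theorem 6 applies this to the weighted problem in every dimension, for weights of bounded variation.

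The proof uses storage functions in the sense of Willems [17]. Like [11], it works edge by edge, and our numbers $q_i$ are, up to scale, the weights used there. The proof in [11] has one fixed reference equilibrium and a quadratic storage function. Here the reference must move with time. We construct a storage function that is monotone in the prices of the rates, and we give each downstream site its own reference. These references are updated backward in time by a *leveling*, a notion due to Meyer in image analysis [12]. Comparison with quasi-steady operation is classical in optimal periodic control [5], and window bounds with an additive constant are familiar from network calculus [2].

Section 2 fixes the setting, and Section 3 states the control problem and the key inequality. Section 4 contains the main results. Section 5 treats a cascade with a positive linear system, and Section 6 concludes. The longer proofs are in the Appendix.

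## 2. Gain of entrainment

Fix $T>0$ and a box $U=\prod_{i=0}^n[\ell_i,L_i]$ with $0<\ell_i\le L_i<\infty$. An *admissible control* is a measurable $T$-periodic function with values in $U$. The set of admissible controls is denoted by $\mathcal U$. Throughout, $m\in\{0,\dots,n\}$ is an index such that

$$\ell_i=L_i=:\lambda_i\qquad\text{for all }i>m .$$

One may always take $m=n$. The case $m=0$ means that only initiation is controlled.

On $[0,1]^n$ the system (1) is cooperative, so its flow preserves the componentwise order. Each $u\in\mathcal U$ has a unique periodic solution, which lies in $(0,1)^n$ and attracts the cube uniformly. Appendix A.3 checks this for measurable rates. Unless stated otherwise, $x(t)$ and $r(t)$ refer to this solution.

We use two facts from [14]. First, $R$ is concave on the open positive orthant. Second, $R(v)^{-1/2}$ is the Perron root of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $v_i^{-1/2}$. This root is simple, so $R$ is smooth.

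For bounded $T$-periodic scalar functions $y$ and $z$, write $y\prec z$ if

$$\overline{\phi(y)}\le\overline{\phi(z)}\qquad\text{for every convex }\phi:\mathbb R\to\mathbb R .$$

This is majorization [6]. It implies that $y$ has the same mean as $z$ and no larger variance, and that it stays between the essential bounds of $z$. Finally, $\operatorname{Var}(y)$ denotes the total variation of $y$ on the circle $\mathbb R/T\mathbb Z$. Step functions are taken right-continuous.

## 3. Optimal control formulation

Let $\beta\ge0$ be the value of the product, and let $\alpha_i$ be the unit cost of rate $i$. These weights are $T$-periodic and of bounded variation, with $\inf\alpha_i>0$ and $\bar\alpha_i=1$. Fix budgets $c\in U$.

**Problem 1.** Find the supremum $J^*$ of $\overline{\beta r}$ over all $u\in\mathcal U$ with $\overline{\alpha_iu_i}=c_i$ for every $i$.

The gain of entrainment is $J^*-\bar\beta R(c)$. When only $u_0$ and $u_n$ are controlled, this is the weighted problem of [1]. We compare it with a concave program that contains no differential equation.

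**Problem 2.** Find the supremum $J_{\rm qs}$ of $\overline{\beta R(v)}$ over all $v\in\mathcal U$ with $\overline{\alpha_iv_i}=c_i$ for every $i$.

For constant weights, Jensen's inequality gives $J_{\rm qs}=\beta R(c)$. The link between the two problems is the following Lagrangian inequality.

**Proposition 1.** *Let $\phi(v)=\sum_i\phi_i(v_i)$, where each $\phi_i:\mathbb R\to\mathbb R$ is convex, and put*
$$\Pi(b):=\max_{v\in U}\,[\,bR(v)-\phi(v)\,].$$
*For every $u\in\mathcal U$ and every $T$-periodic step function $\beta\ge0$,*

$$\int_0^T[\beta r-\phi(u)]\,dt\le\int_0^T\Pi(\beta)\,dt+\frac m2\operatorname{Var}(\beta). \tag{3}$$

The proof is in Appendix A.1. To remove the multipliers we use a standard separation argument, going back to Fan [3].

**Lemma 2.** *Consider a family of convex functionals on $\mathcal U$ that are continuous in $L^2(0,T)$. Suppose that every finite nonnegative combination of them is nonpositive at some point of $\mathcal U$. Then all of them are nonpositive at a common point.*

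*Proof.* The set $\mathcal U$ is weakly compact and the functionals are weakly lower semicontinuous. It is therefore enough to treat a finite family $F=(F_1,\dots,F_d)$. The set $F(\mathcal U)+\mathbb R^d_+$ is closed and convex. If it missed the origin, strict separation would give $\nu\ge0$ with $\nu\cdot F>0$ on $\mathcal U$, contrary to the hypothesis. ∎

## 4. Occupancy models with controlled rates

### 4.1 Production on time windows

**Theorem 3.** *For every $u\in\mathcal U$ there is $v\in\mathcal U$ such that $v_i\prec u_i$ for all $i$, and*

$$\int_s^t r(\tau)\,d\tau\le\int_s^tR(v(\tau))\,d\tau+m\qquad\text{for all }s<t. \tag{4}$$

*Proof.* Apply Lemma 2 to the functionals

$$v\mapsto\int_0^T[\psi(v_i)-\psi(u_i)],\qquad v\mapsto\int_s^t[r-R(v)]-m,$$

indexed by $i$ and convex $\psi$, and by $s<t$. They are convex and continuous.

Take a finite nonnegative combination in which the windows $[s_l,t_l)$ have coefficients $\nu_l$. Put $\beta:=\sum_l\nu_l\sum_{j\in\mathbb Z}\mathbf 1_{[s_l,t_l)+jT}$. This is a nonnegative periodic step function with $\operatorname{Var}(\beta)\le2\sum_l\nu_l$. For a suitable $\phi$ as in Proposition 1, the combination equals

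$$\int_0^T[\beta r-\phi(u)]-\int_0^T[\beta R(v)-\phi(v)]-m\sum_l\nu_l .$$

Choose a step function $v$ that attains $\Pi(\beta(t))$ at each $t$. By (3), the combination is nonpositive at $v$. ∎

The constant in (4) is optimal, even when only one rate varies.

**Proposition 4.** *Let $1\le m\le n$ and $\delta>0$. There are a period $T$, a box with $\ell_i=L_i$ for all $i\ne m$, a control $u\in\mathcal U$ and an interval $I\subset[0,T)$ such that $\int_I[r-R(v)]>m-3\delta$ for every $v\in\mathcal U$.*

*Proof.* Let $u_0\equiv\varepsilon$. Let $u_m=\eta$ on $[0,T-\tau)$ and $u_m=1$ on $I:=[T-\tau,T)$. All other rates equal $1$. We choose $\tau,\varepsilon,T,\eta$ in this order. Write $|x|:=\sum_kx_k$.

With $u_0=0$ and $u_m=1$, the solution starting at $(1,\dots,1)$ decreases to an equilibrium. All flows vanish there, so this equilibrium is $0$. Choose $\tau$ such that this solution has $|x(\tau)|<\delta$. The inequality persists for a small $\varepsilon\in(0,\delta/\tau)$. By monotonicity it then holds for every initial state.

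With this $\varepsilon$ and $u_m=0$, the solution starting at $0$ increases to an equilibrium. All flows vanish there, so $x_1=\dots=x_m=1$. Choose $T$ such that this solution has $|x(T-\tau)|>m-\delta$. This persists for a small $\eta>0$, and then for every initial state.

Along the periodic solution, $\int_Ir\ge|x(T-\tau)|-|x(T)|>m-2\delta$. On the other hand $R(v)\le v_0=\varepsilon$, so $\int_IR(v)<\delta$. ∎

### 4.2 The unweighted problem

When $m=0$, let $\Lambda$ be the inverse of the increasing concave map $s\mapsto R(s,\lambda_1,\dots,\lambda_n)$. Thus $\Lambda(\rho)$ is the initiation rate needed to sustain production $\rho$ in steady state. It is a continued fraction:
$$\Lambda(\rho)=\frac{\rho}{1-e_1},\qquad e_k=\frac{\rho}{\lambda_k(1-e_{k+1})},\qquad e_{n+1}=0 .$$

**Corollary 5.** *Let $u\in\mathcal U$.*

*(a) $\bar r\le R(\bar u)$.*

*(b) If $m=0$, the schedule in Theorem 3 satisfies $r(t)\le R(v(t))$ for almost every $t$. Consequently $\overline{\psi(\Lambda(r))}\le\overline{\psi(u_0)}$ for every nondecreasing convex $\psi:\mathbb R\to\mathbb R$.*

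*Proof.* Take the window $[0,NT]$ in (4) and let $N\to\infty$. This gives $\bar r\le\overline{R(v)}\le R(\bar v)=R(\bar u)$. For (b), shrink the window to a Lebesgue point. Then $\Lambda(r)\le v_0$ almost everywhere, and $v_0\prec u_0$. ∎

Part (a) is the inequality of [1, 11]. For $m=0$ it reads $\Lambda(\bar r)\le\bar u_0$, whereas (b) gives $\overline{\Lambda(r)}\le\bar u_0$. Since $\Lambda$ is convex, the second statement is stronger. It charges every instant of the output waveform its full steady-state price.

### 4.3 Gain of entrainment with time-varying weight functions

**Theorem 6.** *Let the weights be as in Section 3.*

*(a) If all $\alpha_i\equiv1$, then*
$$J^*\le J_{\rm qs}+\frac{m}{2T}\operatorname{Var}(\beta).$$
*For each $1\le m\le n$, no constant smaller than $m/2$ works for all boxes, periods, budgets and weights.*

*(b) In general,*
$$J^*\le J_{\rm qs}+\frac nT\Big(\frac12\operatorname{Var}(\beta)+\|\beta\|_\infty\sum_{i=0}^n\operatorname{Var}(\log\alpha_i)\Big).$$

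*(c) Replace the weights by $\beta(t/\Theta)$ and $\alpha_i(t/\Theta)$, and the period by $\Theta T$. Then $J_{\rm qs}$ is unchanged, and $J^*\to J_{\rm qs}$ as $\Theta\to\infty$.*

The proof is in Appendix A.2. For constant weights both error terms vanish, and the gain is zero. For $m=0$ and $\alpha_i\equiv1$, parts (a) and (c) show that the supremum of $J^*$ over all time scales is exactly $J_{\rm qs}$. No choice of period beats the slow limit, whatever the length of the chain.

**Example 1.** Let $n=1$, $m=0$ and $\alpha_i\equiv1$, and let $\beta$ be positive and $C^1$. Write $\lambda=\lambda_1$ and $\gamma=\overline{\sqrt\beta}$. Here $R=\lambda-\lambda^2/(\lambda+v_0)$, so Theorem 6(a) and the Cauchy–Schwarz inequality give

$$J^*\le J_{\rm qs}\le\lambda\bar\beta-\frac{\lambda^2\gamma^2}{\lambda+c_0}.$$

The singular control found in [1] is $u_0=(\lambda+c_0)\sqrt\beta/\gamma-\lambda+\dot\beta/(2\beta)$. Suppose that it is admissible. Its periodic solution is $1-x_1=\lambda\gamma/((\lambda+c_0)\sqrt\beta)$, which attains the bound. This control is therefore globally optimal, and Theorem 6(a) holds with equality at a finite period.

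## 5. Gain of entrainment in generalized occupancy models

As in [1], let the RFM drive a positive linear system $\dot z=Mz+\mathbf b\,r$, $y=\mathbf c^Tz$. Here $M$ is Metzler and Hurwitz, and $\mathbf b,\mathbf c\ge0$. Assume that the static gain $H:=-\mathbf c^TM^{-1}\mathbf b$ is positive.

**Corollary 7.** *For every $u\in\mathcal U$ there is $\tilde v\in\mathcal U$ such that $\tilde v_i\prec u_i$ for all $i$, and the periodic output satisfies*
$$\int_s^ty\le H\Big(\int_s^tR(\tilde v)+m\Big)\qquad\text{for all }s<t .$$

*Proof.* The function $p(\tau):=\mathbf c^Te^{M\tau}\mathbf b/H$ is a probability density on $[0,\infty)$, and $y=H\,p*r$. Take $v$ from Theorem 3 and put $\tilde v:=p*v$. Jensen's inequality gives $\tilde v_i\prec v_i$ and $p*R(v)\le R(\tilde v)$. Now average (4) over shifted windows with density $p$. ∎

## 6. Discussion

The absence of a gain of entrainment is the long-window limit of a stronger property. On any window, the RFM can exceed the production of one less variable quasi-static schedule only by the capacity of the sites upstream of its last controlled edge. Regulation at initiation gives no such excess. Regulation at edge $m$ can hold back and then release an amount arbitrarily close to $m$.

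Several questions remain. The schedule in Theorem 3 is obtained by compactness, and an explicit construction would be useful. Theorem 6 bounds the optimal value, but in general it does not identify the optimal control at a fixed period. We do not claim that the constant in part (b) is optimal.

## Appendix: Additional proofs

### A.1 Proof of Proposition 1

Adding $\varepsilon s^2$ to each $\phi_i(s)$ and $\varepsilon$ to $\beta$ changes both sides of (3) by $O(\varepsilon)$. We may therefore assume that each $\phi_i$ is strictly convex and that $\beta$ takes values in an interval $[b_-,b_+]\subset(0,\infty)$. Vector inequalities are componentwise.

#### Steady states and prices

A unit flow through the profile $x$ requires the rate $1/g_i(x)$ on edge $i$. For positive prices $w=(w_0,\dots,w_n)$, define

$$C(w):=\min_{x\in(0,1)^n}\sum_{i=0}^n\frac{w_i}{g_i(x)} .$$

The function $1/(y(1-z))$ has a positive definite Hessian on $(0,1)^2$, and $1/(1-z)$ and $1/y$ have positive second derivatives. Hence the sum has a positive definite Hessian. It also tends to infinity at the boundary. So the minimizer $e=e(w)$ is unique and smooth in $w$. With $\partial_i:=\partial/\partial w_i$, we have

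$$\partial_iC=1/g_i(e)\ge1 .$$

Put $q_i:=w_i/g_i(e)$ and $q_{-1}=q_{n+1}=0$. The stationarity conditions are $q_{k-1}/(1-e_k)=q_k/e_k$. Therefore

$$e_k=\frac{q_k}{q_{k-1}+q_k},\qquad g_i(e)=\frac1{(1+q_{i-1}/q_i)(1+q_{i+1}/q_i)} . \tag{5}$$

Let $v>0$ have equilibrium $x^v$, so that $v_ig_i(x^v)=R(v)$. Then $w\cdot v\ge R(v)C(w)$, with equality exactly when $e(w)=x^v$. Such a $w$ exists: solve the stationarity conditions for $q$ with $e=x^v$, and set $w_i=q_ig_i(x^v)$. For this $w$, the function $v'\mapsto w\cdot v'/C(w)-R(v')$ is minimized at $v$. Hence $\nabla R(v)=w/C(w)>0$. Thus, for $b>0$,

$$w=b\nabla R(v)\quad\Longrightarrow\quad C(w)=b,\quad v_i\,g_i(e(w))=R(v),\quad w\cdot v=bR(v). \tag{6}$$

**Lemma 8.** *(a) If $w\le w'$, then $q(w)\le q(w')$.*

*(b) Let $w=b\nabla R(v)$, $w'=b'\nabla R(v')$ and $K\ge1$. Suppose that $v\ne v'$, that $R(v)\le R(v')$, and that $v_i<v_i'$ implies $w_i\le Kw_i'$ for every $i$. Then $w\le Kw'$.*

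*Proof.* Primes denote quantities belonging to $w'$. Let $\tau:=\max_jq_j/q_j'$ be attained at $i$. By (5), $g_i(e)\ge g_i(e')$, and so $w_i/w_i'\ge\tau$. This proves (a).

For (b), suppose first that $e\ne e'$. Then $q$ and $q'$ are not proportional, so we can choose $i$ next to an index where the maximum is not attained. This gives $g_i(e)>g_i(e')$. If instead $e=e'$, then $R(v)<R(v')$ because $v\ne v'$. In both cases (6) gives $v_i<v_i'$. Hence $\tau\le w_i/w_i'\le K$.

Now suppose that $w_j>Kw_j'$ for some $j$. Since $q_j\le Kq_j'$, we get $g_j(e)>g_j(e')$. Then $v_j<v_j'$, which contradicts the hypothesis. ∎

#### A monotone storage function

For $1\le k\le n$ and $y\in(0,1)$, define the cheapest costs of reaching and of leaving site $k$ at occupancy $y$:

$$A_k(y;w):=\min_{x:\,x_k=y}\sum_{i<k}\frac{w_i}{g_i(x)},\qquad B_k(y;w):=\min_{x:\,x_k=y}\sum_{i\ge k}\frac{w_i}{g_i(x)} .$$

Then $A_k+B_k\ge C$, with equality at $y=e_k$. Put

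$$P_k(y;w):=\begin{cases}A_k(y;w),&y\le e_k(w),\\ C(w)-B_k(y;w),&y\ge e_k(w).\end{cases}$$

At the two ends, set $P_0=A_0=0$ and $B_0=C$, and set $P_{n+1}=A_{n+1}=C$ and $B_{n+1}=0$. We always have $C-B_k\le P_k\le A_k$.

**Lemma 9.** *(a) For all $x\in(0,1)^n$ and $0\le i\le n$,*
$$g_i(x)\,[P_{i+1}(x_{i+1};w)-P_i(x_i;w)]\le w_i .$$

*(b) For $1\le k\le n$, the function $P_k$ is $C^1$ and homogeneous of degree one in $w$. It and its $w$-gradient are continuous in $(y,w)$, and $0\le\partial_iP_k\le\partial_iC$ for all $i$. If $y\le e_k$, then $\partial_iP_k=0$ for $i\ge k$. If $y\ge e_k$, then $\partial_iP_k=\partial_iC$ for $i<k$.*

*Proof.* (a) Write $y=x_i$, $z=x_{i+1}$ and $d(y,z)=w_i/(y(1-z))$. By the definitions,

$$A_{i+1}(z)\le A_i(y)+d(y,z),\qquad B_i(y)\le d(y,z)+B_{i+1}(z).$$

The first inequality gives the claim when $y\le e_i$, which includes $i=0$. The second gives it when $z\ge e_{i+1}$, which includes $i=n$.

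In the remaining case $y>e_i$ and $z<e_{i+1}$. Using $C=A_i(e_i)+d(e_i,e_{i+1})+B_{i+1}(e_{i+1})$, we obtain

$$P_{i+1}(z)-P_i(y)=A_{i+1}(z)+B_i(y)-C\le d(e_i,z)+d(y,e_{i+1})-d(e_i,e_{i+1}).$$

The right-hand side is at most $d(y,z)$, because
$$\Big(\frac1y-\frac1{e_i}\Big)\Big(\frac1{1-z}-\frac1{1-e_{i+1}}\Big)\ge0 .$$

(b) The function $A_k(y;w)$ is the function $C$ of a chain with $k-1$ sites, evaluated at the prices $(w_0,\dots,w_{k-2},w_{k-1}/(1-y))$. Let $\xi$ be its minimizer, completed by $\xi_k=y$. Then $\partial_iA_k=1/g_i(\xi)$ for $i<k$. The numbers $w_i/g_i(\xi)$ form the vector $q$ of the shorter chain. By Lemma 8(a) they are nondecreasing in $y$; for $k=1$ this is immediate. At $y=e_k$ we have $\xi=(e_1,\dots,e_k)$. Hence $0<\partial_iA_k\le\partial_iC$ for $i<k$ and $y\le e_k$, with equality on the right at $y=e_k$.

The same argument applies to $B_k$, with the prices $(w_k/y,w_{k+1},\dots,w_n)$. It gives $0<\partial_iB_k\le\partial_iC$ for $i\ge k$ and $y\ge e_k$, with equality on the right at $y=e_k$.

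The two smooth branches of $P_k$ therefore have the same value and the same $w$-gradient where $y=e_k(w)$. All the claims follow. ∎

In particular, $P_k$ and $C-P_k$ are nonnegative and nondecreasing in $w$.

#### The optimal steady states

For $b\in[b_-,b_+]$, let $v(b)$ be the unique maximizer in the definition of $\Pi(b)$. Put $w(b):=b\nabla R(v(b))$ and $\rho(b):=R(v(b))$. Abbreviate $e_k(b):=e_k(w(b))$ and $P_k(y,b):=P_k(y;w(b))$. Define

$$h_i(p):=\max_{s\in[\ell_i,L_i]}[ps-\phi_i(s)],\qquad D_k(b):=\sum_{i<k}h_i(w_i(b)).$$

By strict convexity of $\phi_i$, the convex function $h_i$ is $C^1$, and $h_i'(p)$ is the maximizing $s$. First-order optimality of $v(b)$ gives $v_i(b)=h_i'(w_i(b))$. Together with (6), this gives $D_{n+1}=\Pi$. Also $D_0=0$ and $P_{n+1}=b$.

**Lemma 10.** *The function $w(b)$ is nondecreasing and Lipschitz. For $k>m$, the function $e_k(b)$ is continuous and nondecreasing. For almost every $b$, all $1\le k\le n$ and all $y$, we have $0\le\partial_bP_k\le1$ and*

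$$\rho\,\partial_bP_k\le\partial_bD_k\ \text{ if }y\le e_k(b),\qquad \rho\,\partial_bP_k\ge\partial_bD_k\ \text{ if }y\ge e_k(b). \tag{7}$$

*Proof.* Let $b<b'$, with corresponding $v,w$ and $v',w'$. If $v=v'$, then $w\le w'$ and $\rho(b)=\rho(b')$. Suppose that $v\ne v'$. Since each $h_i'$ is nondecreasing, Lemma 8(b) applies with $K=1$, in either order. If $R(v')\le R(v)$, it gives $w'\le w$. Then $b'=C(w')\le C(w)=b$, which is false. So $R(v)<R(v')$ and $w\le w'$.

Since $\partial_iC\ge1$, we have $\sum_i(w_i'-w_i)\le b'-b$, so $w$ is Lipschitz. For $k>m$ we have $e_k=\rho/(\lambda_k(1-e_{k+1}))$. Descending induction shows that $e_k$ is nondecreasing.

Wherever $w$ is differentiable, $\partial_bw\ge0$, and (6) gives

$$\sum_i\partial_iC\;\partial_bw_i=1,\qquad \partial_bD_k=\sum_{i<k}v_i\,\partial_bw_i=\rho\sum_{i<k}\partial_iC\;\partial_bw_i .$$

The remaining claims follow from Lemma 9(b) and the chain rule. ∎

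#### Labels and levelings

A *labeling* is a vector $\sigma=(\sigma_{m+1},\dots,\sigma_{n+1})$ with entries in $[b_-,b_+]$. We extend it by $\sigma_k:=\sigma_{m+1}$ for $0\le k\le m$. Site $k$ will be compared with the optimal steady state for the value $\sigma_k$. Define $V(x,\sigma):=\sum_{k=1}^nV_k(x_k,\sigma_k)$, where

$$V_k(y,b):=\int_0^yP_k(z,b)\,dz\qquad(k\le m),$$

$$V_k(y,b):=\int_0^yP_k(z,b)\,dz-\int_{b_-}^b\int_0^{e_k(s)}\partial_sP_k(z,s)\,dz\,ds\qquad(k>m).$$

The function $V$ is bounded. By Lemma 10,

$$V_k(y,b')-V_k(y,b)\le(b'-b)_+\qquad(k\le m), \tag{8}$$

$$V_k(y,b')-V_k(y,b)=\int_b^{b'}\int_{e_k(s)}^y\partial_sP_k(z,s)\,dz\,ds\qquad(k>m). \tag{9}$$

The right-hand side of (9) is nonnegative if $b<b'$ and $e_k(b')\le y$. It is also nonnegative if $b'<b$ and $e_k(b')\ge y$.

For $x\in(0,1)^n$ and $u\in U$, define

$$E_i(a,b):=f_i\,[P_{i+1}(x_{i+1},b)-P_i(x_i,a)]-\phi_i(u_i)-D_{i+1}(b)+D_i(a),$$

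and put $E(x,u,\sigma):=\sum_{i=0}^nE_i(\sigma_i,\sigma_{i+1})$. For fixed $\sigma$, summation by parts shows that, along (1),

$$E(x,u,\sigma)=\frac d{dt}V(x,\sigma)+\sigma_{n+1}r-\phi(u)-\Pi(\sigma_{n+1}). \tag{10}$$

Call $\sigma$ *compatible* with $x$ if, for every $i$ with $m<i\le n$,

$$\begin{aligned}\sigma_i>\sigma_{i+1}&\ \Longrightarrow\ x_i\ge e_i(\sigma_i)\ \text{ and }\ x_{i+1}\le e_{i+1}(\sigma_{i+1}),\\ \sigma_i<\sigma_{i+1}&\ \Longrightarrow\ x_i\le e_i(\sigma_i)\ \text{ and }\ x_{i+1}\ge e_{i+1}(\sigma_{i+1}).\end{aligned}$$

Here $x_{n+1}=e_{n+1}=0$. This is the leveling condition of [12], expressed through the functions $e_k$.

**Lemma 11.** *If $\sigma$ is compatible with $x$, then $E(x,u,\sigma)\le0$ for all $u\in U$.*

*Proof.* By Lemma 9(a),
$$E_i(b,b)\le u_iw_i(b)-\phi_i(u_i)-h_i(w_i(b))\le0 .$$
This covers every edge whose two labels are equal, and in particular all $i\le m$.

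Let $i>m$, $a=\sigma_i$ and $b=\sigma_{i+1}$. Then

$$E_i(a,b)=E_i(b,b)-\int_b^a[f_i\,\partial_sP_i(x_i,s)-\partial_sD_i(s)]\,ds .$$

Suppose that $a>b$, and let $s\in[b,a]$. Compatibility and Lemma 10 give $x_i\ge e_i(s)$ and $x_{i+1}\le e_{i+1}(s)$. Hence $f_i=\lambda_ig_i(x)\ge\lambda_ig_i(e(s))=\rho(s)$. The integrand is then nonnegative by (7).

If $a<b$, these inequalities are reversed. The integrand is nonpositive, and the integral runs in the opposite direction. In both cases $E_i(a,b)\le0$. ∎

Let $S(\sigma):=\sum_{k=m+1}^n|\sigma_{k+1}-\sigma_k|$.

**Lemma 12.** *Given $x\in(0,1)^n$ and a labeling $\sigma$, there is a labeling $\tilde\sigma$ compatible with $x$ such that $\tilde\sigma_{n+1}=\sigma_{n+1}$,*

$$V_k(x_k,\tilde\sigma_k)\ge V_k(x_k,\sigma_k)\quad(m<k\le n),\qquad |\tilde\sigma_{m+1}-\sigma_{m+1}|+S(\tilde\sigma)\le S(\sigma).$$

*Proof.* For $m=n$, take $\tilde\sigma=\sigma$. Otherwise, for $m<k\le n$, let $\theta_k$ be the largest $s\in[b_-,b_+]$ with $e_k(s)\le x_k$. Put $\theta_k=b_-$ if there is no such $s$. By continuity and monotonicity,

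$$b_-<s\le\theta_k\ \Rightarrow\ e_k(s)\le x_k,\qquad \theta_k\le s<b_+\ \Rightarrow\ e_k(s)\ge x_k. \tag{11}$$

Suppose that some $k\in\{m+1,\dots,n\}$ has a neighbor $j\in\{m+1,\dots,n+1\}$ such that $\sigma_j$ and $\theta_k$ lie strictly on the same side of $\sigma_k$. Replace $\sigma_k$ by whichever of the two is nearer.

By (9) and (11), this move does not decrease $V_k(x_k,\sigma_k)$. A move of size $\delta$ reduces $|\sigma_k-\sigma_j|$ by $\delta$, and it increases the other term of $S$ containing $\sigma_k$ by at most $\delta$. For $k=m+1$ there is no other term. So $S$ never increases, and it drops by $\delta$ whenever $\sigma_{m+1}$ moves by $\delta$.

Repeat such moves. The labels remain in the finite set formed by the initial labels and the $\theta_k$, while $\sum_k|\sigma_k-\theta_k|$ strictly decreases. The process therefore stops at some $\tilde\sigma$.

If $\tilde\sigma_i>\tilde\sigma_{i+1}$, then $\theta_i\ge\tilde\sigma_i>b_-$, since otherwise a move would be possible. For $i<n$ we likewise get $\theta_{i+1}\le\tilde\sigma_{i+1}<b_+$. By (11), the first compatibility condition holds. The second follows in the same way. ∎

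#### Completion of the proof

Fix an integer $N$. Choose a grid $0=t_0<\dots<t_J=NT$ of mesh at most $\Delta$, such that $\beta$ equals a constant $\beta_j$ on each interval $(t_{j-1},t_j)$.

Define labelings backward in time. Let all entries of $\sigma^J$ equal $\beta_J$. For $j=J-1,\dots,1$, obtain $\sigma^j$ from $\sigma^{j+1}$ by changing the last entry to $\beta_j$ and then applying Lemma 12 with $x=x(t_j)$. Each $\sigma^j$ is compatible with $x(t_j)$, and

$$|\sigma^j_{m+1}-\sigma^{j+1}_{m+1}|+S(\sigma^j)\le S(\sigma^{j+1})+|\beta_{j+1}-\beta_j| .$$

Sum over $j$ and use $S(\sigma^J)=0$. This gives $\sum_j|\sigma^{j+1}_{m+1}-\sigma^j_{m+1}|\le N\operatorname{Var}(\beta)$. All labels lie in $[b_-,b_+]$, so

$$\sum_{j=1}^{J-1}(\sigma^{j+1}_{m+1}-\sigma^j_{m+1})_+\le\tfrac12\big(N\operatorname{Var}(\beta)+b_+\big). \tag{12}$$

The periodic solution is Lipschitz and lies in a compact subset of $(0,1)^n$. By Lemma 11 and uniform continuity, $E(x(t),u(t),\sigma^j)\le\omega(\Delta)$ on $(t_{j-1},t_j)$, where $\omega(\Delta)\to0$ as $\Delta\to0$. Integrating (10) gives

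$$\int_0^{NT}[\beta r-\phi(u)-\Pi(\beta)]\le NT\omega(\Delta)+2\sup|V|+\sum_{j=1}^{J-1}\big[V(x(t_j),\sigma^{j+1})-V(x(t_j),\sigma^j)\big].$$

In the last sum, the sites $k>m$ make a nonpositive contribution, by Lemma 12. By (8), the $m$ remaining sites contribute at most $m$ times the left-hand side of (12). Let $\Delta\to0$, divide by $N$, and let $N\to\infty$. This proves (3). ∎

### A.2 Proof of Theorem 6

**The upper bounds.** Let $\mathcal E$ be $T$ times the error term in (a) or (b). We claim that, for all $u\in\mathcal U$ and $\mu\in\mathbb R^{n+1}$,

$$\int_0^T\Big[\beta r-\sum_i\mu_i\alpha_iu_i\Big]\le\max_{v\in\mathcal U}\int_0^T\Big[\beta R(v)-\sum_i\mu_i\alpha_iv_i\Big]+\mathcal E. \tag{13}$$

The maximum exists by weak compactness. Assume (13) for now. Since $\mathcal E$ is positively homogeneous in $\beta$, Lemma 2 applies to the functionals $\pm\int_0^T\alpha_i(v_i-u_i)$ and $\int_0^T\beta(r-R(v))-\mathcal E$. It yields a schedule $v$ with the same budgets as $u$ and $\overline{\beta r}\le\overline{\beta R(v)}+\mathcal E/T$. This gives both upper bounds.

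To prove (13), approximate the weights uniformly, off a finite set, by step functions that sample their values. This does not increase $\mathcal E$. The normalization $\bar\alpha_i=1$ plays no role in (13). Adding a small constant to $\beta$, we may assume that all the weights are positive step functions. In case (a), (13) is now Proposition 1 with $\phi_i(s)=\mu_is$.

Consider case (b). On an interval where the weights take the constant values $b$ and $\alpha$, choose $v\in U$ maximizing $bR(v)-\sum_i\mu_i\alpha_iv_i$. Put $w=b\nabla R(v)$. Optimality gives

$$(w_i-\mu_i\alpha_i)(s-v_i)\le0\qquad\text{for all }s\in[\ell_i,L_i]. \tag{14}$$

Let $W(x;w):=\sum_k\int_0^{x_k}P_k(y;w)\,dy$. Lemma 9(a) gives $br+\dot W\le w\cdot u$. Combining this with (6) and (14),

$$br-\sum_i\mu_i\alpha_iu_i+\dot W\le bR(v)-\sum_i\mu_i\alpha_iv_i .$$

It remains to bound the sum of the jumps of $W$ over one period.

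Let primes refer to the next interval. Put $\kappa:=\max_i|\log(\alpha_i'/\alpha_i)|$ and $K:=\exp\kappa$. If $v_i<v_i'$, then (14) gives
$$0<w_i\le\mu_i\alpha_i\le K\mu_i\alpha_i'\le Kw_i' .$$
The same holds with the roles exchanged. By Lemma 8(b), either $w\le Kw'$ or $w'\le Kw$. This is also true when $v=v'$, since then $w$ and $w'$ are proportional.

If $w\le Kw'$, Lemma 9(b) gives

$$P_k(y;w')-P_k(y;w)\le P_k(y;w')-P_k(y;w/K)\le b'-b/K\le(b'-b)_++\kappa b .$$

If $w'\le Kw$, it gives
$$P_k(y;w')-P_k(y;w)\le(1-1/K)P_k(y;w')\le\kappa b' .$$
So each jump of $W$ is at most $n[(b'-b)_++\kappa\|\beta\|_\infty]$. Summing over a period proves (13).

**Sharpness in (a).** Use the data of Proposition 4, with $\beta$ the periodic extension of $\mathbf 1_I$ and $c=\bar u$. Then $\operatorname{Var}(\beta)=2$ and $T(J^*-J_{\rm qs})\ge m-3\delta$.

**Part (c).** Stretching time changes neither $J_{\rm qs}$ nor the variations. Hence (b) gives $\limsup J^*\le J_{\rm qs}$.

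Conversely, let $v$ be feasible for Problem 2. Divide $[0,T]$ into equal cells, and replace each $v_i$ by its $\alpha_i$-weighted average on each cell. This preserves feasibility, and the result converges to $v$ almost everywhere as the cells shrink. It is therefore enough to consider step functions $v$.

Apply the control $u(t)=v(t/\Theta)$, which is feasible for the stretched problem. For constant rates, convergence to equilibrium is uniform in the initial state. Hence $r(\Theta s)\to R(v(s))$ for every $s$ in the interior of a cell. Bounded convergence gives $\liminf J^*\ge\overline{\beta R(v)}$. ∎

### A.3 Entrainment for measurable rates

The period map preserves both the cube and the order. Its iterates from $0$ and from $(1,\dots,1)$ converge monotonically. The limits give periodic solutions $x^-\le x^+$, and the two iterated solutions enclose all others.

For a periodic solution, the inequality $\dot x_k\ge\ell_{k-1}x_{k-1}(1-x_k)-L_kx_k$ gives $x_k>0$ by induction on $k$. A symmetric argument gives $x_k<1$. Finally,

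$$\frac d{dt}\sum_k(x_k^+-x_k^-)=-u_0(x_1^+-x_1^-)-u_n(x_n^+-x_n^-),$$

so periodicity forces $x_1^+=x_1^-$. The equations (1) then give $x_k^+=x_k^-$ successively for $k=2,\dots,n$. The periodic solution is thus unique, and it attracts the cube uniformly. ∎
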